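# Optimal Acceleration of Model Predictive Path Integral Control on Bounded Feasible Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** With exact expectations, Model Predictive Path Integral (MPPI) control is a preconditioned gradient method on a free energy, and it reaches an $\varepsilon$-stationary point within $O(\varepsilon^{-2})$ iterations. This paper determines how far that count can be reduced by adapting the step size and the preconditioner. Let the feasible set lie in $\mathbb R^m$ and have radius at most $R$ in the metric of the sampling covariance. For $m\ge3$ and noninteger $R^2>3$, we prove that the best deterministic method needs
$$
(\log(1/\varepsilon))^{\min\{m,\lfloor R^2\rfloor\}-2+o(1)}
$$
MPPI evaluations, in the worst case over continuous costs, to find an $\varepsilon$-stationary point no worse than its warm start. Adaptation therefore gives an exponential speedup, with an exponent that is bounded by the radius however long the horizon is. The lower bound persists when the method also sees the tilted covariance and higher moments up to any fixed order.

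## I. Introduction

MPPI control [2] improves a nominal control sequence by sampling around it and averaging the samples with exponential cost weights. Fazlyab, Sharifi, and Wang [1] identified the exact update as a gradient step on a free energy, with unit step size and preconditioner $\Sigma/\tau$. For bounded feasible sets and suitable steps, they proved descent and an $O(1/K)$ bound on the squared gradient. They also noted that other step sizes and preconditioners can be used, and found longer steps faster in experiments. This raises a question: if these choices may depend on everything observed so far, how few evaluations suffice for the same two guarantees?

### A. Contributions

We answer this question up to a factor $(\log(1/\varepsilon))^{o(1)}$. Let $d=\min\{m,\lfloor R^2\rfloor\}\ge3$.

*First*, we construct a method that uses $O(\log^{d-2}(1/\varepsilon))$ evaluations, with an extra factor $\log\log(1/\varepsilon)$ when $d=3$. The bound is uniform over continuous costs and temperatures and needs no nondegeneracy assumption.

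*Second*, we prove that no deterministic method has a smaller exponent, provided $R^2>d$. The free energy is analytic, so exact evaluations at one location carry information about every other location. Our main tool shows that, on a suitable family of costs, each evaluation is nevertheless worth only a constant number of local queries on average.

*Third*, we show that the exponent grows linearly in $d$ for randomized methods too.

Throughout, we count exact evaluations and do not charge for computation between them.

### B. Related Work

*Theoretical Analysis of MPPI:* The expectation–maximization interpretation in [3] gives monotone improvement and a linear rate near nondegenerate fixed points. Contraction is known for quadratic costs [4] and, under further assumptions, at low temperature [5]. Momentum variants were proposed in [6]. These results do not give a polylogarithmic bound uniformly over costs.

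*Mean-Shift Perspective:* The exact MPPI map is also the Gaussian mean-shift map and the retrieval map of modern Hopfield networks. Known guarantees include rates governed by an instance-dependent Łojasiewicz exponent [7] and an $O(1/K)$ bound for all step sizes in $(0,2)$ [8].

*Oracle-Complexity Perspective:* For functions with Lipschitz gradient in fixed dimension at least two, finding stationary points takes polynomially many queries in $1/\varepsilon$ [9]–[12]. The lower bounds there modify a function locally, which is impossible for analytic functions. We borrow from this literature the reduction from discrete local search, and the use of cuts to trap a descent path [10], [13]. Our determinant count follows an idea from greedy approximation [15]. The counting step in Lemma 5 resembles the finite-field bound of Nie and Wang [16] on how many values of a polynomial are determined by others.

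### C. Notation

We write $\|\cdot\|$ for the Euclidean norm and $n=\log(1/\varepsilon)$, with $\varepsilon$ small. Constants in $O(\cdot)$, $\lesssim$, and $\asymp$ depend only on $m$, $R$, and parameters declared fixed. We write $O(M^{-\infty})$ for a quantity that is $O(M^{-b})$ for every fixed $b$. The *$k$-jet* of a function at a point is the list of its derivatives of order at most $k$.

## II. Problem Formulation

### A. The Free Energy

Fix a covariance $\Sigma\succ0$, a temperature $\tau>0$, and a center $\bar u\in\mathbb R^m$. An *instance* consists of a warm start $\mu_0$, a compact set of positive volume
$$
C\subseteq\{u:\|\Sigma^{-1/2}(u-\bar u)\|\le R\},
$$
and a continuous cost $f_0$ on $C$. The free energy of [1] is
$$
F(\mu)=-\tau\log\int_C\mathcal N(u;\mu,\Sigma)\,e^{-f_0(u)/\tau}\,du .
$$
The normalized integrand is the tilted distribution $\rho_\mu$, and the exact MPPI update is $\mu\mapsto\mathbb E_{\rho_\mu}[u]$.

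In the coordinates $x=\Sigma^{-1/2}(\mu-\bar u)$, we have $F(\mu)-F(\bar u)=\tau\Phi(x)$, where
$$
\Phi(x)=\tfrac12\|x\|^2-\log\int e^{\langle x,u\rangle}\,d\nu(u) \tag{1}
$$
and $\nu$ is $\rho_{\bar u}$ in the new coordinates. The MPPI map is $T(x)=x-\nabla\Phi(x)$, and $\|T(x)\|\le R$. The Hessian of $\Phi$ is the identity minus the tilted covariance. Hence $\nabla^2\Phi\preceq I$ and
$$
\Phi(T(x))\le\Phi(x)-\tfrac12\|\nabla\Phi(x)\|^2. \tag{2}
$$

Let $\mathcal F$ be the class of functions (1) as $\nu$ ranges over all probability measures on the closed ball of radius $R$. On the tube $\Omega=\{z\in\mathbb C^m:\|\operatorname{Im}z\|<1/R\}$, the integral in (1) has real part at least $e^{-R\|\operatorname{Re}z\|}\cos1$. The members of $\mathcal F$ are therefore holomorphic and locally uniformly bounded on $\Omega$. By weak compactness of the measures, $\mathcal F$ is compact under locally uniform convergence.

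### B. Adaptive MPPI Methods

An *evaluation* at $\mu$ returns $F(\mu)$ and $\mathbb E_{\rho_\mu}[u]$. These are the two quantities estimated by one batch of rollouts. After an initial evaluation at $\bar u$, each evaluation gives $\Phi(x)$ and $\nabla\Phi(x)$.

An *adaptive method* knows $m,R,\Sigma,\tau,\bar u,\mu_0,\varepsilon$ and chooses each sampling mean from the earlier answers. It must output a point $x$ with
$$
\Phi(x)\le\Phi(x_0),\qquad \|\nabla\Phi(x)\|\le\varepsilon. \tag{3}
$$
The second condition is the stopping test $\|\nabla F\|_{\Sigma/\tau}\le\sqrt\tau\,\varepsilon$ of [1]. Let $K^\star(\varepsilon)$ be the least number of evaluations with which a deterministic method achieves (3) on every instance.

This model includes line search, momentum, and adaptive preconditioning. Conversely, preconditioning with step rejection can reach any bounded set of trial points. Indeed, suppose $\nabla\Phi(x_0)\ne0$ and take $z=x_0-\eta\nabla\Phi(x_0)$ with $\eta$ large. Since $\|\nabla\Phi(z)-z\|\le R$, every $y$ in the given set satisfies $\langle z-y,\nabla\Phi(z)\rangle>0$. Thus $y=z-P\nabla\Phi(z)$ for some $P\succ0$.

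For comparison, constant steps can be polynomially slow. If $\nu$ is uniform on $[-\sqrt3,\sqrt3]$, then $\Phi(x)=x^4/20+O(x^6)$. From a small nonzero start, $|x_k|\asymp k^{-1/2}$, so the iteration takes order $\varepsilon^{-2/3}$ steps.

## III. An Accelerated Method

In this section, $m\ge3$, $R^2\ge3$, and $d=\min\{m,\lfloor R^2\rfloor\}$.

### A. Structure of the Near-Stationary Set

The tilted covariance has trace at most $R^2$, which limits the number of flat directions of $\Phi$.

**Lemma 1 (Dimension of the Stationary Set).** *For $\Phi\in\mathcal F$, the set $\{z\in\Omega:\nabla\Phi(z)=0\}$ has complex dimension at most $d-1$ at each of its real points.*

*Proof:* See the Appendix.

As a result, few parameters are needed to describe the free energy where its gradient is small. Let $\mathcal D$ consist of all differences of two members of $\mathcal F$, together with their first partial derivatives.

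**Lemma 2 (Low-Rank Approximation).** *Each $\Phi_*\in\mathcal F$ has a neighborhood $\mathcal U$, an orthonormal basis $e_1,\dots,e_m$, and constants $A_0,\theta_0>0$ with the following property. Let $\Phi\in\mathcal U$, $0<\theta\le\theta_0$, and $j\ge1$. Take either*

- *$\ell(y)=\langle e_i,y\rangle-b$ with $b\in\mathbb R$, and $s=d-2$; or*
- *$\ell\equiv0$ and $s=d-1$.*

*Suppose that $Y\subset\mathbb R^m$ has diameter at most $4R\sqrt m\,2^{-j/m}$ and that $\|\nabla\Phi\|,|\ell|\le\theta$ on $Y$. Then some linear space of functions on $Y$, of dimension at most*
$$
A_0\left(1+\frac{\log(1/\theta)}{j}\right)^{s}, \tag{4}
$$
*approximates every member of $\mathcal D$ uniformly on $Y$ within $\theta^9$.*

*Proof:* See the Appendix.

### B. MPPI with Cuts

Let $\mathcal V\subseteq\mathcal F$ be the compact set of free energies consistent with the evaluations made so far. Define
$$
\underline\Phi(y)=\min_{\Psi\in\mathcal V}\Psi(y),\qquad
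\delta(y)=\max\Big\{\varepsilon,\ \max_{\Psi\in\mathcal V}\|\nabla\Psi(y)\|\Big\},
$$
$$
\omega(y)=\max_{\Psi,\Psi'\in\mathcal V}\big(|\Psi(y)-\Psi'(y)|+\|\nabla\Psi(y)-\nabla\Psi'(y)\|\big).
$$
These continuous functions are updated after each evaluation, and $\underline\Phi$ never decreases. Set $c_0=1/(16(\sqrt m+1)R)$.

The method repeatedly halves a box that traps the MPPI iteration. It demands high accuracy only near the cut, and only where the gradient is small.

**Algorithm 1** (given $x_0$, $\varepsilon$, and an orthonormal basis $e_1,\dots,e_m$)

1. Evaluate at $0$ and $x_0$. If $\|\nabla\Phi(x_0)\|\le\varepsilon$, return $x_0$.
2. Set $x=T(x_0)$, $B=\{y:\max_i|\langle e_i,y\rangle|\le R\}$, and $J=\lceil\sqrt n\rceil$.
3. For $j=1,\dots,J+1$:
   - (a) Evaluate at $x$. If $j\le J$, let $\ell(y)=\langle e_i,y\rangle-b$, where $i\equiv j\pmod m$ and $\{\ell=0\}$ bisects $B$. If $j=J+1$, let $\ell\equiv0$.
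   - (b) While some point $y$ of $S=\{y\in B:|\ell(y)|\le\delta(y)\}$ has $\omega(y)>c_0\delta(y)^2$, evaluate at $y$.
   - (c) Choose $y^*$ minimizing $\underline\Phi$ on $S\cup\{x\}$ and evaluate there. If $\|\nabla\Phi(y^*)\|\le\varepsilon$, return $y^*$.
   - (d) Set $x=T(y^*)$ and replace $B$ by a closed half containing $x$.

### C. Convergence Analysis

**Theorem 1.** *If $d\ge4$, then $K^\star(\varepsilon)=O(n^{d-2})$. If $d=3$, then $K^\star(\varepsilon)=O(n\log n)$.*

*Proof:* **Correctness.** We show that each stage starts with $x\in B$, $\Phi(x)\le\Phi(x_0)-\varepsilon^2/2$, and
$$
y\in B,\quad T(y)\notin B\quad\Longrightarrow\quad\underline\Phi(y)>\Phi(x). \tag{5}
$$
Initially this follows from (2) and $\|T\|\le R$.

After step (b), every $y\in S$ has $\omega\le c_0\delta^2\le\delta/16$. Also $\delta\le\max\{\varepsilon,\|\nabla\Phi\|\}+\omega$. Hence $\delta\le2\max\{\varepsilon,\|\nabla\Phi\|\}$ on $S$, and
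$$
\Phi(y)-\underline\Phi(y)\le\tfrac14\max\{\varepsilon,\|\nabla\Phi(y)\|\}^2,\qquad y\in S\cup\{x\}. \tag{6}
$$

Let $\lambda$ be the minimum found in step (c). Since $\lambda\le\Phi(x)$, (5) gives $T(y^*)\in B$. If $\|\nabla\Phi(y^*)\|\le\varepsilon$, then (6) gives $\Phi(y^*)\le\Phi(x)+\varepsilon^2/4$, so $y^*$ satisfies (3). Otherwise, (2) and (6) give
$$
\Phi(T(y^*))<\lambda. \tag{7}
$$

Suppose $y$ lies in the new box and $T(y)$ does not. Either $T(y)$ leaves the old box, or the step crosses the cut. In the second case $|\ell(y)|\le\|\nabla\Phi(y)\|$, so $y\in S$. In both cases $\underline\Phi(y)\ge\lambda$, and (7) restores (5).

In the last stage $S=B$, so (7) is impossible. The algorithm therefore returns a valid point, whatever basis is used.

**Cost of one stage.** Suppose $\Phi$ lies in a neighborhood from Lemma 2 and the corresponding basis is used. Consider an evaluation at $y$ in step (b) of stage $j$, and let $\delta$ be the value of $\delta(y)$ just before it. Then $\|\nabla\Phi(y)\|,|\ell(y)|\le\delta$. By the definition of $\omega$, some $\varphi\in\mathcal D$ vanishes at all earlier evaluation points and satisfies $|\varphi(y)|\gtrsim\delta^2$.

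The members of $\mathcal D$ are uniformly Lipschitz on the initial box. The evaluations with $\delta>\theta_0$ are therefore uniformly separated, and there are $O(1)$ of them.

Group the others by $\delta\in(\theta^2,\theta]$, where $\theta=\theta_0^{2^i}\ge\varepsilon$. Let $D$ be the bound (4), rounded up. Suppose a group contains $2D$ points $y_1,\dots,y_{2D}$, in chronological order, with associated functions $\varphi_1,\dots,\varphi_{2D}$.

The matrix $(\varphi_t(y_l))$ is triangular, with bounded entries and diagonal entries of size $\gtrsim\theta^4$. By Lemma 2, it is entrywise within $\theta^9$ of a matrix of rank at most $D$. Its first $D$ singular values are thus $O(D)$, and the others are at most $2D\theta^9$. Comparing the two expressions for the absolute determinant and taking $D$-th roots gives
$$
\theta^8\lesssim D^2\theta^9 .
$$
Since $D\lesssim\log^m(1/\theta)$, this fails once $\theta_0$ is small enough. Each group therefore has fewer than $2D$ points. Summing (4) over the $O(\log n)$ groups, stage $j$ costs $O(\log n+(n/j)^s)$ evaluations.

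**Total cost.** Summing over stages gives
$$
O\Big(\sqrt n\log n+n^{d-2}\sum_{j\le J}j^{-(d-2)}+n^{(d-1)/2}\Big),
$$
which is the claimed bound. Finally, finitely many neighborhoods from Lemma 2 cover $\mathcal F$. Run one copy of the algorithm for each corresponding basis, alternating their evaluations, and stop when any copy returns. This multiplies the cost by a constant. ∎

## IV. A Matching Lower Bound

Fix an integer $d$ with $3\le d\le m$ and $d<R^2$, and let $r=d-1$. We construct a free energy with an $r$-dimensional sphere of minimizers, then perturb it to encode a search problem.

### A. Local Search and Its Smooth Embedding

Let $\Gamma=\{1,\dots,M\}^r$ be the grid graph, and let $w:\Gamma\to\{1,\dots,M^{2r}\}$. A *peak* is a vertex with no neighbor of larger value. The next lemma is the separator bound of Llewellyn, Tovey, and Trick [13].

**Lemma 3.** *A deterministic algorithm that finds a peak of every such $w$ reads $\gtrsim M^{r-1}$ values in the worst case.*

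**Lemma 4 (Smooth Embedding).** *For every $w$ there is a smooth function $p_w\ge0$ on $\mathbb R^r$, supported in $[0,M+1]^r$, such that:*

1. *$p_w\ge4$ on $\Gamma$, and its derivatives of each fixed order are $O(M^{2r})$.*
2. *Its restriction to any unit cube is determined by the values of $w$ at $O(1)$ nearby vertices.*
3. *$\|\nabla p_w\|\gtrsim M^{-2r}p_w$ at all points farther than $1/5$ from every peak.*

*Proof of both lemmas:* See the Appendix.

Fix $\varrho\in(0,R]$ and a smooth function $\psi$ with values in $[0,1]$, support in $(\varrho/2,R+1)$, and $\psi(\varrho)=1$. On $Q=[-R-1,R+1]^d$, define
$$
f_w(x)=\psi(\|x\|)\,p_w(Mx_1/x_d,\dots,Mx_r/x_d) \tag{8}
$$
for $x_d>0$, and $f_w=0$ otherwise. On the support of $f_w$ we have $x_d\gtrsim1$, so its derivatives of order $l$ are $O(M^{2r+l})$.

### B. Simulating Exact Evaluations

We must replace $f_w$ by a polynomial. A fixed approximation could reveal all of $w$ through one exact value. We therefore choose the approximation as the queries arrive.

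**Lemma 5 (Local Simulation).** *Fix $k\ge1$ and $\gamma>0$, and let $\Delta=\lceil M^{1+2\gamma}\rceil$. For large $M$, there is a deterministic procedure that answers adaptively chosen points of $\mathbb R^d$ with $k$-jets, such that after any $N$ queries:*

1. *It has read $O(N)$ values of $w$.*
2. *Its answers are the exact jets of a polynomial $H$ of degree at most $\Delta$ with $\|H-f_w\|_{C^1(Q)}\le M^{-3r}$.*

*Proof:* See the Appendix.

### C. Complexity Analysis

**Theorem 2.** *If $3\le d\le m$ and $d<R^2$, then $K^\star(\varepsilon)\ge n^{d-2-o(1)}$. This remains true if each evaluation returns the $k$-jet of $F$, for any fixed $k$.*

*Proof:* **Reduction to $m=d$.** Choose $R_0$ with $d<R_0^2<R^2$. We build measures on the ball of radius $R_0$ in $\mathbb R^d$. For $m>d$, take their products with the uniform measure on a sufficiently small centered ball in $\mathbb R^{m-d}$, and start the extra coordinates at zero. This adds to $\Phi$ a known convex function of those coordinates, minimized at zero. Any solution of (3) then projects to a solution in $\mathbb R^d$.

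**The instances.** Choose a continuous, strictly positive, radial probability density $q_0$ on the closed ball of radius $R_0$, with $\int\|u\|^2q_0>d$. The radial function
$$
Z_0(x)=e^{-\|x\|^2/2}\int e^{\langle x,u\rangle}q_0(u)\,du
$$
has positive definite Hessian at zero and vanishes at infinity. It therefore attains its maximum on a sphere of some radius $\varrho\in(0,R]$. Use this $\varrho$ in (8). Let $x_0$ be the point of the sphere corresponding to the vertex $(1,\dots,1)$, so that $f_w(x_0)\ge4$ for every $w$.

Put $\zeta(u)=(1-\|u\|^2)_+^{\Delta+1}$ and
$$
V(x)=e^{-\|x\|^2/2}\int e^{\langle x,u\rangle}\zeta(u)\,du.
$$
The function $V$ is radial, and $V\asymp V(0)\gtrsim\Delta^{-d/2}$ on $Q$.

Let $H$ be any polynomial as in Lemma 5. Its coefficients are $e^{O(\Delta)}$, and the derivatives of $\zeta$ up to order $\Delta$ are continuous and $e^{O(\Delta\log\Delta)}$. Hence there is $\beta=e^{-O(\Delta\log\Delta)}$, independent of $H$ and $w$, for which
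$$
q_H=q_0+\beta H(-\partial)\zeta
$$
lies between $q_0/2$ and $2q_0$.

In the coordinates of (1), take the ball as feasible set and $f_0=-\tau\log q_H-\tau\|u\|^2/2$ as the cost. Integration by parts shows that $F$ equals $-\tau\log Z_H$ up to a known constant, where
$$
Z_H=Z_0+\beta VH. \tag{9}
$$
In particular, the jet of $H$ at a point determines the jet of $F$ there.

**A solution reveals a peak.** Set $M=\lfloor n^{1/(1+3\gamma)}\rfloor$, so that $\Delta\log\Delta=o(n)$. Let $x$ satisfy (3). Then $\|x\|\le R+\varepsilon$, so $x\in Q$.

Since $Z_H(x)\ge Z_H(x_0)$ and $Z_0(x)\le Z_0(x_0)$, equation (9) gives $V(x)H(x)\ge V(x_0)H(x_0)$. It follows that $f_w(x)\gtrsim1$.

Let $\nabla_{\rm tan}$ denote the component of the gradient orthogonal to $x$. Since $Z_0$ and $V$ are radial,
$$
\beta V(x)\|\nabla_{\rm tan}H(x)\|\le Z_H(x)\|\nabla\Phi(x)\|\lesssim\varepsilon .
$$
Thus $\|\nabla_{\rm tan}H(x)\|\le e^{-n+o(n)}$, and so $\|\nabla_{\rm tan}f_w(x)\|\le2M^{-3r}$.

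If $(Mx_i/x_d)_{i\le r}$ were farther than $1/5$ from every peak, Lemma 4 and (8) would give
$$
\|\nabla_{\rm tan}f_w(x)\|\gtrsim M^{-2r}f_w(x)\gtrsim M^{-2r},
$$
a contradiction. Rounding this vector therefore gives a peak.

**Conclusion.** Suppose a method succeeds on every instance within $N$ evaluations. Answer its evaluations using Lemma 5 and (9). The answers agree exactly with one valid instance, so the method outputs a solution for that instance. We obtain a peak after reading $O(N)$ values of $w$. Lemma 3 gives $N\gtrsim M^{d-2}$, and $\gamma>0$ was arbitrary. ∎

**Corollary 1 (Randomized Methods).** *If $5\le d\le m$ and $d<R^2$, a randomized method that succeeds with probability at least $3/4$ on every instance needs $n^{(d-1)/2-o(1)}$ evaluations.*

*Proof:* See the Appendix.

*Implication for the sampling covariance:* For $m\ge3$ and $R^2>3$, Theorems 1 and 2 give
$$
K^\star(\varepsilon)=(\log(1/\varepsilon))^{\min\{m,\lfloor R^2\rfloor\}-2+o(1)},
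$$
unless $R^2$ is an integer at most $m$. In that case the two exponents differ by one.

For $\Sigma=\sigma^2I$, the value $R$ is the Euclidean radius divided by $\sigma$, so wider sampling lowers the exponent once $R^2<m$. The sufficient condition of [1] for unit-step descent is that the squared diameter of $C$ in this metric be below $12$. By Jung's theorem, one may then take $R^2<6$. Under that condition, $O(\log^3(1/\varepsilon))$ evaluations suffice for each fixed $m\ge3$.

## V. Conclusion

We determined the optimal exponent for deterministic acceleration of exact MPPI on bounded feasible sets. Constant steps can require polynomially many iterations, whereas adaptive methods need only a power of $\log(1/\varepsilon)$. That power is set by the smaller of the dimension and the squared radius of the feasible set.

The constants in Theorem 1 come from compactness and are not explicit. Algorithm 1 is also not claimed to be efficient in arithmetic operations. The exact exponents for randomized methods and for the exceptional integer values of $R^2$ remain open, as does the effect of Monte Carlo error.

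## Appendix

### A. Proofs for the Upper Bound

We use these standard facts about complex analytic sets [17]:

- Local dimension is upper semicontinuous. A proper analytic subset of a connected complex manifold has smaller dimension everywhere.
- An analytic set has countably many irreducible components. On each component, a nonconstant holomorphic function has level sets of smaller dimension.
- A germ of dimension at most $s$ at $a$ meets some affine subspace of codimension $s$ only at $a$.
- If holomorphic germs have an isolated common zero at $a$, their ideal contains all monomials in $z-a$ of some degree (the Nullstellensatz).

**Proof of Lemma 1:** Let $X$ be the complex stationary set. If $d=m$, the claim holds because $\Phi$ is nonconstant. Assume $d<m$, so that $R^2<d+1$.

Let $\mathcal M$ be the set of real points of $X$ with local dimension at least $d$, and suppose it is nonempty. It is closed and lies in the ball of radius $R$.

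At $a\in\mathcal M$, the tilted covariance $S$ has trace less than $d+1$, so $I-S$ has rank at least $m-d$. Thus some $m-d$ components of $\nabla\Phi$ define, near $a$, a complex $d$-manifold containing $X$. By dimension, it coincides with $X$ near $a$. Its real points form a real $d$-manifold. Hence $\mathcal M$ is a compact $d$-manifold without boundary.

Choose $a\in\mathcal M$ of largest norm. Let $U=u-a$, where $u$ follows the tilted distribution at $a$. Then $\mathbb EU=0$, and $S=\mathbb E[UU^\top]$ is the identity on the tangent space of $\mathcal M$. With $\sigma=\operatorname{tr}S-d\ge0$, the eigenvalues of $S$ on the normal space are at most $\sigma$, and
$$
d+\sigma+\|a\|^2=\mathbb E\|u\|^2<d+1. \tag{10}
$$

Take a unit-speed geodesic $a+v(t)$ of $\mathcal M$, with $v(t)=te+t^2\kappa/2+O(t^3)$ and $\kappa$ normal. Maximality of $\|a\|$ gives $1+\langle a,\kappa\rangle\le0$, so $\|a\|\|\kappa\|\ge1$.

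Stationarity along the geodesic reads
$$
v=Sv+\tfrac12\mathbb E[\langle v,U\rangle^2U]
+\tfrac16\big(\mathbb E[\langle v,U\rangle^3U]-3\langle v,Sv\rangle Sv\big)+O(t^4).
$$
The terms of order $t^2$ give $\mathbb E[\langle e,U\rangle^2U]=(I-S)\kappa$. Using $Se=e$, the $e$-component at order $t^3$ then gives
$$
\mathbb E\langle e,U\rangle^4=3-3\langle\kappa,(I-S)\kappa\rangle .
$$
The left side is nonnegative, so $(1-\sigma)\|\kappa\|^2\le1$. Therefore $\|a\|^2\ge1-\sigma$, contradicting (10). ∎

**Proof of Lemma 2:** In each positive-dimensional irreducible component of the complex stationary set of $\Phi_*$, pick two distinct points. Choose a real orthonormal basis such that each $\langle e_i,\cdot\rangle$ separates every chosen pair. Almost every basis has this property.

Fix a real stationary point $a$ and one of the $m+1$ types of $\ell$. Let $\ell_*$ be $\langle e_i,z-a\rangle$ or zero, accordingly. By Lemma 1 and the choice of basis, the common zero set of $\nabla\Phi_*$ and $\ell_*$ has dimension at most $s$ at $a$. Thus there is a linear map $\pi:\mathbb C^m\to\mathbb C^s$ such that
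$$
E_*(z)=\big(\nabla\Phi_*(z),\ \ell_*(z),\ \pi(z-a)\big)
$$
has an isolated zero at $a$. Its components generate all monomials in $z-a$ of some degree $p$.

Let $\mathcal A$ be the Banach algebra of series $\sum c_\alpha(z-a)^\alpha$ with norm $\sum|c_\alpha|t^{|\alpha|}$. Choose $t>0$ so small that $\mathcal A$ contains the coefficients expressing those monomials, and so that the closed polydisc of radius $2t$ lies in $\Omega$. By Cauchy's estimates, $\mathcal D$ is bounded in $\mathcal A$, and $\nabla\Phi$ depends continuously on $\Phi\in\mathcal F$ in this norm.

For $E=E_*$, every $f\in\mathcal A$ can be written as
$$
f=P+\sum_iE_if_i,\qquad \deg P<p,\qquad \|P\|+\sum_i\|f_i\|\le A\|f\|, \tag{11}
$$
with a constant $A$. To see this, split off the Taylor polynomial and factor a monomial of degree $p$ from each remaining term. A Neumann series extends (11), with a larger $A$, to all $E$ sufficiently close to $E_*$.

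Applying (11) repeatedly to the $f_i$ gives
$$
f=\sum_\alpha P_\alpha E^\alpha,\qquad \deg P_\alpha<p,\qquad
\sum_{|\alpha|=l}\|P_\alpha\|\le A^{l+1}\|f\|. \tag{12}
$$
This holds at points of the polydisc of radius $t$ where $\max_i|E_i|<1/A$.

Let $O_a$ be a small real ball around $a$. If it meets $Y$, pick $y_0\in Y\cap O_a$ and use
$$
E(z)=\big(\nabla\Phi(z),\ \ell(z),\ \pi(z-y_0)\big).
$$
This map is close to $E_*$ when $O_a$, $\mathcal U$, and $\theta_0$ are small. On $Y\cap O_a$, the components from $\nabla\Phi$ and $\ell$ satisfy $A|E_i|\le\sqrt\theta/2$. The last $s$ components satisfy
$$
A|E_i|\le\min\{1/4,\ O(2^{-j/m})\}\le\tfrac12e^{-cj}
$$
for a constant $c>0$.

Discard from (12) all terms of degree at least $20$ in the first group of components, or at least $10\log(1/\theta)/(cj)$ in the second. For $f\in\mathcal D$, the total error is at most $2A\|f\|\theta^{10}\le\theta^9$. The remaining terms lie in a space that is independent of $f$ and whose dimension is bounded as in (4).

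Finitely many balls $O_a$ cover the real stationary set of $\Phi_*$. After shrinking $\mathcal U$ and $\theta_0$, they also cover $\{\|\nabla\Phi\|\le\theta_0\}$, since this set lies in a fixed compact ball. Partition $Y$ among them and take the direct sum of the approximating spaces. ∎

### B. Proofs for the Lower Bound

**Proof of Lemma 3:** We recall the adversary of [13] to confirm the range of values. It maintains a connected set of unassigned vertices, initially $\Gamma$.

At the $t$-th query to an unassigned vertex $v$, it sets $w(v)=t|\Gamma|$ and removes $v$. It keeps a largest remaining component unassigned. Each vertex of the other components receives $t|\Gamma|$ minus its distance to $v$ through its component. These vertices have higher neighbors. So does $v$ in the eventual completion, as long as the unassigned set is nonempty. Continuing the process completes $w$ with values in $\{1,\dots,|\Gamma|^2\}$.

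Count the output as one more query. A correct algorithm must then exhaust the unassigned set. At that point, removing the queried vertices leaves only components of size at most $|\Gamma|/2$. Unless half the vertices were queried, some union of these components has size between $|\Gamma|/4$ and $|\Gamma|/2$. Such a set has $\gtrsim M^{r-1}$ outside neighbors [18], and all of them were queried. ∎

**Proof of Lemma 4:** For each vertex $v$ that is not a peak, let $v'$ be its first higher neighbor in a fixed order. We place a ball at each vertex and a thin rising tube along each edge $vv'$.

Let $\sigma$ be smooth and nonincreasing, equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. For every vertex, define
$$
b_v(\xi)=\sigma(10\|\xi-v\|),\qquad g_v(\xi)=4w(v)-\|\xi-v\|^2 .
$$
If $v$ is not a peak, write $\xi=v+t(v'-v)+z$ with $z\perp v'-v$, and define
$$
\chi_v=\sigma(100\|z\|)\,\sigma(-100t)\,\sigma(100(t-1)),\qquad h_v=4w(v)+1+t-\|z\|^2 .
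$$
At peaks, set $\chi_v=0$ and omit the second term below. Let
$$
p_w=\sum_v\big[b_v(1-\chi_v)g_v+\chi_v(1-b_{v'})h_v\big].
$$

The support condition and properties 1 and 2 follow from the formula. Distinct tubes meet only within distance $0.03$ of a common vertex, and all heights are at most $7M^{2r}$. For property 3, take $\xi$ with $p_w(\xi)>0$. There are three cases.

*Case 1: $\xi$ is farther than $1/5$ from all vertices.* Locally $p_w=\chi_vh_v$ for a single $v$. Its derivative along $v'-v$ is $\chi_v=p_w/h_v$.

*Case 2: $0.05\le\|\xi-v\|\le0.2$, and $\xi\in\operatorname{supp}\chi_u$ for some $u$ with $u'=v$.* Locally,
$$
p_w=b_vg_v+(1-b_v)\chi_uh_u,\qquad g_v>h_u .
$$
Along $v-u$, the function $\chi_u$ is constant and $b_v$ is nondecreasing. Both $g_v$ and $h_u$ have derivative at least $0.08$. Hence the derivative of $p_w$ is at least $0.08\,(b_v+(1-b_v)\chi_u)\gtrsim M^{-2r}p_w$.

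*Case 3: any other point within $1/5$ of a vertex $v$ that is not a peak.* Locally,
$$
p_w=b_v(1-\chi_v)g_v+\chi_vh_v,\qquad h_v>g_v .
$$
If $\chi_v(\xi)=1$, then $\nabla p_w=\nabla h_v$ has norm at least one. Otherwise, let $X=-z+\max\{-t,0\}(v'-v)$, which satisfies $0.01\le\|X\|\le0.2$. Along $X$, both cutoffs are nondecreasing and both heights have derivative at least $\|X\|^2$. Hence the derivative of $p_w$ is at least $\|X\|^2(b_v(1-\chi_v)+\chi_v)\gtrsim M^{-2r}p_w$. ∎

**Proof of Lemma 5:** Take a smooth partition of unity $\{\phi_i\}$ on $Q$ at scale $1/M$, with $O(M^d)$ members. Take also smooth cutoffs $0\le\tilde\phi_i\le1$ at the same scale, with bounded overlap and $\tilde\phi_i=1$ on $\operatorname{supp}\phi_i$.

Let $P_i$ and $\kappa_i$ be the Chebyshev series of $\phi_if_w$ and $\tilde\phi_i$ on $Q$, truncated at total degree $M^{1+\gamma}$. For every fixed $l$, the coefficient of index $\alpha\neq0$ is $O(M^{2r+l}|\alpha|^{-l})$. The truncation errors are therefore $O(M^{-\infty})$ in $C^1(Q)$.

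Each $P_i$ is determined by $O(1)$ values of $w$. Their sum $P_w$ is within $O(M^{-\infty})$ of $f_w$ in $C^1(Q)$. Also $\sum_i|\kappa_i|\le A$ on $Q$, for a constant $A$.

*Step 1: few indices are exposed.* Let $X$ be the current set of query points. Call $i$ *free* if some $h\in\operatorname{span}\{\kappa_l\}$ vanishes on $X$ and satisfies $|h-\tilde\phi_i|\le1/3$ on $Q$. Otherwise call $i$ *exposed*. An exposed index stays exposed as $X$ grows.

The coefficient vectors $c$ for which $\sum_lc_l\kappa_l$ vanishes on $X$ form a subspace of codimension at most $|X|$. Let $\Pi$ be the orthogonal projection onto its orthogonal complement, and let $\mathbf e_i$ be the standard basis vectors. Then
$$
\sum_i\|\Pi\mathbf e_i\|^2=\operatorname{tr}\Pi\le|X|.
$$
If $\|\Pi\mathbf e_i\|\le1/(4A)$, the vector $c=\mathbf e_i-\Pi\mathbf e_i$ shows that $i$ is free. Hence at most $16A^2|X|$ indices are exposed.

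*Step 2: free pieces are almost invisible.* Let $\mathcal P$ be the space of polynomials of degree at most $\Delta$, with the $L^2(Q)$ inner product. Let $\mathcal N_X\subseteq\mathcal P$ consist of those whose $k$-jets vanish on $X$.

For a free index $i$ with witness $h$, and any fixed $b>0$, set
$$
g=\big(1-(1-h)^{\lceil b\log M\rceil}\big)^{k+1}.
$$
For large $M$, we have $P_ig\in\mathcal N_X$. On $Q\cap\operatorname{supp}\phi_i$, the bound $|1-h|\le1/3$ gives $|1-g|\lesssim M^{-b}$. On all of $Q$, the bound $|1-h|\le4/3$ shows that $|g|$ is at most a fixed power of $M$. Therefore, on $Q$,
$$
|P_i-P_ig|\le|\phi_if_w|\,|1-g|+|P_i-\phi_if_w|\,|1-g|\lesssim M^{2r-b}.
$$
Since $b$ is arbitrary,
$$
\operatorname{dist}(P_i,\mathcal N_X)=O(M^{-\infty}), \tag{13}
$$
uniformly in $w$, $X$, and the free index $i$.

*Step 3: the procedure.* When a point is queried, add it to $X$ and read the values of $w$ needed for all exposed $P_i$. Extend the current orthonormal basis $v_1,v_2,\dots$ to a basis of $\mathcal N_X^\perp$. For each new vector, record
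$$
a_t=\Big\langle v_t,\sum_{i\text{ exposed}}P_i\Big\rangle .
$$
Answer with the jet of $\sum_ta_tv_t$. By Step 1, this reads $O(N)$ values in total.

By (13), $a_t-\langle v_t,P_w\rangle=O(M^{-\infty})$. Define
$$
H=P_w+\sum_t\big(a_t-\langle v_t,P_w\rangle\big)v_t .
$$
Then $\langle v_t,H\rangle=a_t$ for all $t$. The jet at a queried point depends only on the coordinates already recorded when that query is answered, so $H$ reproduces every answer.

Finally, $\dim\mathcal P$ is polynomial in $M$. By Markov's polynomial inequality, the $C^1$ and $L^2$ norms on $\mathcal P$ differ by at most a polynomial factor. Hence $\|H-f_w\|_{C^1(Q)}=O(M^{-\infty})$. ∎

**Proof of Corollary 1:** Zhang [14] proved that, for fixed $r\ge4$, randomized local search on $\{1,\dots,M\}^r$ with success probability $2/3$ needs $\gtrsim M^{r/2}$ queries. His hard functions are integer-valued, of size $O(M^r)$, so after reflection and translation they fit our range for $w$.

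In the notation of the preceding proof, let $H=P_w+M^{-b}\Xi$, where $\Xi$ is a standard Gaussian in $\mathcal P$. For a large fixed $b$, we have $\|H-f_w\|_{C^1(Q)}\le M^{-3r}$ with probability $1-o(1)$. On that event, $H$ defines an instance as in Theorem 2.

Given the method's random seed and the earlier coordinates, $\langle v_t,H\rangle$ is Gaussian with mean $\langle v_t,P_w\rangle$ and standard deviation $M^{-b}$. Simulate it by adding independent Gaussian noise of that size to $a_t$. By (13), each conditional law changes by $O(M^{-\infty})$ in total variation. There are at most $\dim\mathcal P$ coordinates, so the law of the whole transcript changes by $o(1)$.

A method using $N$ evaluations thus finds a peak with probability at least $3/4-o(1)$ after $O(N)$ reads of $w$. Therefore $N\gtrsim M^{(d-1)/2}$, where $M=\lfloor n^{1/(1+3\gamma)}\rfloor$ and $\gamma>0$ is arbitrary. ∎
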